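# A Sharp log log n Law for Selecting Exogenous Events in Regularized Linear Point Processes under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

An event stream mixes endogenous events, which earlier events trigger, with exogenous events, which come from outside. Zhang, Iyer, Tendulkar, Aggarwal and De separate the two by maximizing a regularized likelihood over the model parameters and a set of $k$ out of $n$ events. Their greedy algorithm has approximation ratio about $1-e^{-\alpha}$, where their bound on $\alpha$ can decay exponentially with the observation time. We determine how far this ratio can be improved for their linear model. We keep their regularization condition, assume bounded mark features, and measure the gain in log-likelihood over selecting nothing.

Fix a rational $\beta=k/n\in(0,1)$. Under the randomized Exponential Time Hypothesis, the best ratio attainable in randomized polynomial time is

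$$1-\frac{C_\beta+o(1)}{\ln\ln n},\qquad C_\beta=\frac{2(1-\beta)}{\beta}\ln\frac1{1-\beta}.$$

The algorithm is unconditional and reaches ratio $1-\epsilon$ with $\exp\exp((C_\beta+o(1))/\epsilon)$ convex fits. The lower bound matches the constant in the top exponent and holds for exponential Hawkes kernels. We also prove unconditionally that the worst-case $\alpha$ in this setting is $\Theta(1/\ln n)$.

## 1 Introduction

Marked temporal point processes (MTPPs) describe events that arrive in continuous time and carry a label, such as the messages of a user in a social network. Some messages respond to earlier posts, while others respond to outside news. The data do not say which is which.

Zhang et al. [1] propose to learn this partition together with the model. They maximize a set function $F(S)$, the best regularized log-likelihood available when the events in $S$ are declared exogenous. Under a lower bound on the regularizer, they prove that $F$ is monotone and $\alpha$-submodular. Stochastic greedy selection then has ratio about $1-e^{-\alpha}$ and trains the model a number of times linear in $n$.

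This leaves a wide gap. The guarantee never exceeds $1-1/e$, and for exponential kernels their bound on $\alpha$ is exponentially small in the time horizon. On the other side, their hardness statement concerns only exact optimization.

### 1.1 Our contributions

All our results concern the linear model under the regularization condition of [1], with bounded mark features. Ratios refer to the gain $F(S)-F(\emptyset)$.

**A lower bound for all efficient algorithms.** For fixed rational $\beta=k/n$ and any $C<C_\beta$, ratio $1-C/\ln\ln n$ is impossible in polynomial time under the randomized Exponential Time Hypothesis (Theorem 1).

**The limit of $\alpha$-submodularity.** We improve the bound on $\alpha$ to $\Omega(1/\ln n)$ and give an example attaining this order (Theorem 2). Thus no sharper estimate of $\alpha$ can make $1-e^{-\alpha}$ a constant.

**A matching approximation scheme.** A sampling algorithm attains ratio $1-\epsilon$ with a number of fits independent of $n$, for fixed $\beta$ (Theorem 3). With $n^{o(1)}$ fits it meets the lower bound, including the constant $C_\beta$ (Corollary 4).

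The double logarithm comes from the regularization condition. Events with rescaled fitted intensity at least $\tau$ can be handled by sampling in time roughly $\exp(\tau^{-2})$. If $k$ events have intensity below $\tau$, then selecting them gains about $k\ln(1/\tau)$, and an additive error of order $k$ matters little. Polynomial time permits $\tau\approx(\ln n)^{-1/2}$. Our lower bound shows that this trade-off cannot be avoided.

## 2 Related work

**Approximate submodularity.** The closest work is [1], and we know of no published improvement of its guarantee for this objective. We reuse its idea of bounding marginal gains by per-event losses. Harshaw et al. [2] prove that the greedy ratio is optimal for weakly submodular functions given by a value oracle. Their bound does not apply to an explicitly given likelihood.

**Robust learning and subset selection.** Awasthi et al. [3] give statistical guarantees for trimmed likelihood estimation in generalized linear models. Moitra and Rohatgi [4] study the complexity of finding influential subsets in least squares as a function of the dimension. In contrast, we study the worst-case approximation ratio in unrestricted dimension. Our algorithm uses outlier-free random samples, as in RANSAC [5], and the stability of regularized fitting [6, 7]. Our comparisons of fitted intensities adapt the optimality inequality for log-optimal portfolios [8].

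**Lower bounds for approximation schemes.** Marx [9] used almost-linear PCPs to bound the running time of approximation schemes. We follow this strategy, starting from the PCP of Moshkovitz and Raz [10]. Our reduction also uses biased long codes [11] and the grouping of questions along an expander, as in fortification [12].

## 3 Problem formulation

### 3.1 Overview of linear MTPPs

We observe $n$ events with times $t_i\in[0,T]$ and marks $y_i\in\{\pm1\}$. The endogenous intensity and mark distribution are

$$\lambda_\theta(t)=\theta_\lambda^\top\kappa_\lambda(t),\qquad m_\theta(y\mid t)=\operatorname{logistic}\big(y\,\theta_m^\top\kappa_m(t)\big),\qquad \theta_\lambda\ge0.$$

The features $\kappa_\lambda(t),\kappa_m(t)\in\mathbb R^d_{\ge0}$ are sums of triggering kernels over the history, and $\kappa_\lambda(t_i)\neq0$. In the *exponential Hawkes* example of [1], the events are one user's messages, and coordinate $v$ sums an exponentially decaying kernel over the earlier posts of neighbor $v$.

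### 3.2 Problem setup

Let $\mu$ and $q$ be the exogenous intensity and mark probability, and put $c=\mathbb E[\ln(\mu q)]$. The objective of [1] is

$$F(S)=\max_\theta\Big\{\sum_{i\notin S}\big[\ln\lambda_\theta(t_i)+\ln m_\theta(y_i\mid t_i)-\rho\|\theta\|^2\big]-\int_0^T\lambda_\theta\Big\}+c|S|-T\,\mathbb E\mu .$$

**Assumptions.** Let $\kappa_{\max,\bullet}=\sup_{t\in[0,T]}\|\kappa_\bullet(t)\|$, and fix a constant $B>0$. We assume throughout that

$$\text{(A)}\quad \rho\ge \frac{\kappa_{\max,\lambda}^2\,e^{-2c}}{2e},\qquad\qquad \text{(B)}\quad\kappa_{\max,m}\le B\sqrt{2\rho}.$$

Condition (A) is the monotonicity condition of [1, Theorem 3]. Condition (B) bounds a quantity that also enters their estimate of $\alpha$. It follows from (A), with $B=e^{c+1/2}$, when times and marks use the same kernels.

**Normal form.** Put $w=(x,z)=\sqrt{2\rho}\,(\theta_\lambda,\theta_m)$ and

$$a_i=\frac{e^{-c}\kappa_\lambda(t_i)}{\sqrt{2e\rho}},\qquad b_i=\frac{y_i\kappa_m(t_i)}{\sqrt{2\rho}},\qquad K=\frac1{\sqrt{2\rho}}\int_0^T\kappa_\lambda .$$

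Then $\|a_i\|\le1$ and $\|b_i\|\le B$. Define the loss $\ell_i(w)=f_i(x)+g_i(z)$ by

$$f_i(x)=\tfrac12(\|x\|^2-1)-\ln(a_i^\top x),\qquad g_i(z)=\tfrac12\|z\|^2+\ln(1+e^{-b_i^\top z}).$$

We have $f_i\ge0$ and $g_i\ge h$, where

$$h=\min_{s\ge0}\big[s^2/2+\ln(1+e^{-Bs})\big]\in(0,\ln2].$$

We also write $M=2+3B$. For a set $R$ of retained events, let

$$V_R(w)=\sum_{i\in R}\ell_i(w)+K^\top x .$$

Let $w^R=(x^R,z^R)$ minimize $V_R$ over $x\ge0$, with $w^\emptyset=0$, and put $V(R)=V_R(w^R)$. Substitution gives $F(S)=nc-T\,\mathbb E\mu-V([n]\setminus S)$.

### 3.3 Problem statement

A log-likelihood is defined only up to an additive constant, so we measure the gain

$$G(S)=F(S)-F(\emptyset)=V([n])-V([n]\setminus S).$$

For $1\le k<n$, write $\beta=k/n$, $m=n-k$ and $G^*=\max_{|S|\le k}G(S)$. An algorithm has *ratio* $1-\epsilon$ if, with probability at least $2/3$, it returns $S$ with $|S|\le k$ and $G(S)\ge(1-\epsilon)G^*$. When $F(\emptyset)\ge0$, this implies the same ratio for $F$. We will often use

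$$kC_\beta/2=m\ln(n/m)\le k .$$

**Hardness analysis.** The randomized Exponential Time Hypothesis (ETH) states that 3SAT has no bounded-error algorithm with running time $2^{o(N)}$. By sparsification [13], $N$ may count both variables and clauses. The following theorem is proven in Appendix A.

**Theorem 1 (Lower bound).** *Assume randomized ETH. Fix $c$, $B>0$, a rational $\beta\in(0,1)$ and $0<C<C_\beta$. On exponential Hawkes instances with $k=\beta n$ that satisfy (A) and (B):*

1. *no polynomial-time algorithm has ratio $1-C/\ln\ln n$ for all large $n$;*
2. *no algorithm has ratio $1-\epsilon$, for all small $\epsilon$, in time $\exp(e^{C/\epsilon})$ times a polynomial in the input size.*

*Proof sketch.* We encode a formula of size $N$ using $N^{1+o(1)}$ neighbors. Satisfiability changes the optimal likelihood by almost $kC_\beta/2$, while $G^*\le(\frac12+o(1))k\ln N$. A relative error slightly below $C_\beta/\ln N$ therefore decides the formula. Repeating the stream until $\ln n$ is nearly $N$ preserves both estimates.

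## 4 A matching framework for maximizing $F(S)$

We first find the limit of the analysis through $\alpha$-submodularity, and then give an algorithm that meets Theorem 1. The proofs are in Appendix B.

### 4.1 Characterization of $F(S)$

Write $F(e\mid S)=F(S\cup\{e\})-F(S)$. The function $F$ is $\alpha$-submodular if $F(e\mid S)\ge\alpha F(e\mid S')$ whenever $S\subseteq S'$ and $e\notin S'$.

**Theorem 2 (Worst-case $\alpha$).** *Under (A) and (B), $F$ is monotone and $\alpha$-submodular with*

$$\alpha=\frac{h}{h+2M+\ln n}.$$

*There are exponential Hawkes instances with $d=1$, satisfying (A) and (B), on which every valid $\alpha$ is $O(1/\ln n)$.*

### 4.2 Approximation scheme for maximizing $F(S)$

**Outline.** The algorithm first fits all events. It uses this fit to choose a pool $I$ of events and a domain $\mathcal D$ on which their unregularized losses are Lipschitz. It then repeatedly fits a random sample from $I$ and selects the $k$ events that fit worst. Given $\epsilon\in(0,1)$, set

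$$\eta=\frac{\epsilon h}{M+2},\quad \sigma=\frac{\eta^2e^{-3B}}8,\quad \tau=e^{-2-C_\beta/(2\epsilon)},\quad L^2=\frac1{(\eta\sigma\tau)^2}+B^2,\quad H=\frac{4L^2}\eta .$$

**Algorithm 1**

1. Compute $w^0=(x^0,z^0)=w^{[n]}$ and $\lambda_i=a_i^\top x^0$.
2. If at least $k$ events have $\lambda_i<\tau$, compute
$$x^1=\arg\min_{x\ge0}\ \frac mn\sum_{i=1}^nf_i(x)+K^\top x,$$
and set $I=[n]$ and $\mathcal D=\{(x,z):x=x^1\}$.
3. Otherwise, set $I=\{i:\lambda_i\ge\sigma\tau\}$ and $\mathcal D=\{(x,z):x\ge\eta x^0\}$.
4. Repeat $\lceil4e^Hn/m\rceil$ times:
   - Draw $s=\lceil Hm/k\rceil$ independent uniform indices $i_1,\dots,i_s\in I$.
   - Compute $\hat w=\arg\min_{w\in\mathcal D}\frac ms\sum_{j}\ell_{i_j}(w)+K^\top x$.
   - Let $S$ be the $k$ events in $[n]$ with largest $\ell_i(\hat w)$, and record $V_{[n]\setminus S}(\hat w)$.
5. Return the set with the smallest recorded value.

**Theorem 3 (Approximation guarantee).** *Under (A) and (B), Algorithm 1 has ratio $1-\epsilon$ for every $1\le k<n$. The number of convex programs it solves is at most*

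$$\frac1{1-\beta}\exp\!\big(O_B(\epsilon^{-7}e^{C_\beta/\epsilon})\big).$$

For fixed $\beta$, take $\epsilon=C_\beta/(\ln\ln n-8\ln\ln\ln n)$. Then $H=o(\ln n)$, so $n^{o(1)}$ fits suffice. Together with Theorem 1, this gives our main conclusion.

**Corollary 4.** *Assume randomized ETH, and fix $B>0$ and a rational $\beta\in(0,1)$. Under (A) and (B), the best polynomial-time ratio is $1-(C_\beta+o(1))/\ln\ln n$.*

## 5 Conclusion

For the linear model under (A) and (B), the worst-case guarantee obtainable from $\alpha$-submodularity tends to zero, whereas the best polynomial-time ratio tends to one. Under randomized ETH, we have determined its rate of convergence and the leading constant. Our scheme has large constants and is not intended as a practical method. The results do not cover neural MTPPs or unbounded $B$. They concern the likelihood objective, and make no claim about recovering the true labels.

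## A Hardness analysis

We use two published results, each for an arbitrary constant $\delta>0$.

**Projection games [10].** A 3SAT formula of size $N$ reduces in polynomial time to a biregular bipartite graph $(X,Y,E)$ of size $N^{1+o(1)}$, with constant-size alphabets $\Sigma,\Sigma'$ and maps $\pi_e:\Sigma\to\Sigma'$. A labeling satisfies an edge $e$ if $\pi_e$ maps its left label to its right label. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $\delta$ fraction.

**Expanders [14].** For some constant $D$, a $D$-regular graph on any sufficiently large number of vertices can be built in polynomial time, with all nontrivial eigenvalues of its random walk at most $\delta$ in absolute value. We can make $|X|$ sufficiently large by taking disjoint copies of the game.

### A.1 A gap construction in almost-linear dimension

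Let $\gamma=1-\beta$ and $\ln^+t=\ln\max(1,t)$.

**Lemma 5.** *Fix $\xi>0$. A formula of size $N$ can be mapped in polynomial time to a nonnegative $n_0\times d$ matrix $A$, with $d\le N^{1+o(1)}$, that has the following properties.*

1. *Each row $A_i$ has a width $J_i$, a power of two, such that $J_iA_i$ is integral. Both $J_i$ and $\|A_i\|_1$ are $O(1)$.*
2. *The mean of any column over the rows of a given width does not depend on that width, and is at least $\gamma/d$. One column is identically $1$.*
3. *If the formula is satisfiable, some $u\in\{0,1\}^d$ makes $Au$ a zero-one vector with exactly $\gamma n_0$ ones.*
4. *Otherwise, every $u\ge0$ with $\mathbb E_i(Au)_i=1$ has $\mathbb E_i\ln^+(Au)_i\le\xi$, where $i$ is a uniform row.*

**Proof.** Choose $\nu$, the reciprocal of a power of two, so small that

$$\sqrt{3\nu/\gamma}+\nu+\nu\ln(1+1/\nu)\le\xi. \tag{1}$$

The widths are $\nu^{-2l}$ for $l=1,\dots,1/\nu$. Put $\Gamma=\nu^{-2/\nu}/\gamma$ and $\delta=\nu/\Gamma^2$. Take a projection game and an expander on $X$ with this $\delta$.

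*Columns.* Besides the constant column, there is a column $(r,\varphi)$ for each $r\in X$ and $\varphi\in\Sigma^D$. We read $\varphi$ as a list of labels for the $D$ expander neighbors of $r$.

*Rows.* A *probe* at $v\in Y$ chooses a uniform edge $e=(p,v)$ at $v$. It then chooses uniformly one of the $D$ pairs $(r,j)$ for which $p$ is the $j$th neighbor of $r$. If $v$ is uniform, so are $p$ and $r$.

To generate a row, independently choose a uniform width $J$, a uniform $v\in Y$, and $\chi\in\{0,1\}^{\Sigma'}$ with independent Bernoulli$(\gamma)$ entries. Make $J$ independent probes at $v$. Each probe $(e,r,j)$ adds $\chi(\pi_e(\varphi_j))/J$ to entry $(r,\varphi)$, for every $\varphi$.

All probabilities have a common denominator of polynomial size. We list rows with the corresponding multiplicities. Given $J$, every nonconstant column has mean $\gamma/|X|$. Properties 1 and 2 follow.

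*Completeness.* Fix a satisfying labeling. Set $u_{r,\varphi}=1$ exactly when $\varphi$ lists the labels of the neighbors of $r$, and give the constant column weight zero. Then $(Au)_i=\chi(\text{label of }v)$, which proves property 3.

*Soundness.* Let $Z=(Au)_i$ have mean one. Weight on the constant column replaces a mean-one variable by a convex combination of it with $1$, which cannot increase $\ln^+$. We may therefore assume that this weight is zero.

Put $W_r=\gamma\sum_\varphi u_{r,\varphi}$, so that $\mathbb E_rW_r=1$. Given $J$, call $r$ *light* if $W_r\le\nu J$, *heavy* if $W_r>J/\nu$, and *medium* otherwise. Split $Z=Z_{\rm l}+Z_{\rm m}+Z_{\rm h}$ according to the type of each probe. Then

$$\ln^+Z\le(Z_{\rm l}-1)^++Z_{\rm m}+\ln(1+Z_{\rm h}). \tag{2}$$

Each $r$ is medium for at most one of the $1/\nu$ widths, so $\mathbb EZ_{\rm m}\le\nu$. Markov's inequality and a union bound over the probes give $\Pr[Z_{\rm h}>0]\le\nu$. Since $\mathbb EZ_{\rm h}\le1$, Jensen's inequality gives $\mathbb E\ln(1+Z_{\rm h})\le\nu\ln(1+1/\nu)$.

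For the light part, fix $J$. By the law of total variance, $\operatorname{Var}Z_{\rm l}$ is the sum of three contributions.

*(i) The probes.* Given $(v,\chi)$, $Z_{\rm l}$ averages $J$ independent terms in $[0,\nu J/\gamma]$. Each has unconditional mean at most one. Hence $\mathbb E\operatorname{Var}(Z_{\rm l}\mid v,\chi)\le\nu/\gamma$.

*(ii) The vector $\chi$.* We have $\mathbb E[Z_{\rm l}\mid v,\chi]=\sum_bP_v(b)\chi(b)$, where

$$P_v(b)=\mathbb E_{\text{probe at }v}\Big[\mathbf 1\{r\text{ light}\}\sum_{\varphi:\,\pi_e(\varphi_j)=b}u_{r,\varphi}\Big].$$

This contribution is thus at most $\mathbb E_v\sum_bP_v(b)^2$. To bound it, label all vertices independently as follows. Each $p\in X$ chooses one of its pairs $(r,j)$ uniformly. If $r$ is light, it chooses $\varphi$ with probability $u_{r,\varphi}/\Gamma$ and takes label $\varphi_j$. Each $v\in Y$ takes label $b$ with probability $P_v(b)/\Gamma$. These probabilities sum to at most one, and the remainder is assigned arbitrarily.

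The expected fraction of satisfied edges is at least $\Gamma^{-2}\mathbb E_v\sum_bP_v(b)^2$. So this contribution is at most $\delta\Gamma^2=\nu$.

*(iii) The vertex $v$.* The function $\mathbb E[Z_{\rm l}\mid v]$ is obtained from $W_r\mathbf 1\{r\text{ light}\}\in[0,\Gamma]$ by averaging first over one expander step and then over the neighbors of $v$. Its variance is at most $\delta^2\Gamma^2\le\nu$.

Thus, given $J$, $Z_{\rm l}$ has mean at most one and variance at most $3\nu/\gamma$. Hence $\mathbb E(Z_{\rm l}-1)^+\le\sqrt{3\nu/\gamma}$. Inequalities (1) and (2) give property 4. ∎

### A.2 Proof of Theorem 1

Choose $C'\in(C,C_\beta)$, and put $\vartheta=C/C'<1$ and $\xi=\beta(C_\beta-C')/8$. Apply Lemma 5 and repeat every row $2^{\lceil N^\vartheta\rceil}$ times. This preserves properties 1–4. Let $n$ be the resulting number of rows, so that $m=\gamma n$ is an integer. All asymptotics below are as $N\to\infty$.

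**The event stream.** Create one neighbor per column. Put $\omega=1/\lceil\sqrt d\,\ln N\rceil$. Use the intensity kernel $2^{-\omega(t-t')}$ and the mark kernel $2^{-(t-t')}$. In time units of length $1/\omega$, arrange the stream as follows:

- The user's $i$th message occurs at time $iN$ and has mark $+1$.
- For each $i$, neighbor $v$ makes $J_iA_{iv}$ posts at time $iN-1-\log_2J_i$.
- Every neighbor posts once at time $-N$, so that all features are strictly positive.
- The observation window is $[0,(n+1)N]$.

Move the neighbors' posts earlier by at most $1/N$ units to make all times distinct.

There are $O(1)$ posts between consecutive messages, so both feature vectors have norm $O(1)$ on the window. A large constant $\rho$ therefore ensures (A) and (B).

**The normal form.** The posts for row $i$ contribute $(1-o(1))A_i/2$ to $\kappa_\lambda(t_i)$. Older posts contribute $O(2^{-N})$ to each coordinate. Write $\bar A(x)=\mathbb E_i(Ax)_i$. Property 2 gives $\|x\|_1\le d\bar A(x)/\gamma$. So, with $c_1=e^{-c}/(2\sqrt{2e\rho})$ and uniformly in $x\ge0$,

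$$(1-o(1))\,c_1(Ax)_i\le a_i^\top x\le c_1\big[(Ax)_i+o(1)\bar A(x)\big]. \tag{3}$$

By property 2, neighbor $v$ makes exactly $n\,\mathbb E_i[J_i]\,\mathbb E_i[A_{iv}]$ posts inside the window. Each adds $(1-o(1))/(\omega\ln2)$ to the integral of its feature, and the initial post adds a negligible amount. Hence

$$K^\top x=(1+o(1))\,m\Lambda\bar A(x),\qquad \Lambda=\frac{\mathbb E_i[J_i]}{\gamma\omega\sqrt{2\rho}\,\ln2}=\Theta(\sqrt d\,\ln N). \tag{4}$$

At each message, all earlier posts are at least one unit old, so $\|b_i\|=o(1)$. Since $\ln(1+e^{-t})\ge\ln2-t/2$, we have $g_i(z)\ge\ln2-o(1)$ for all $z$, while $g_i(0)=\ln2$. Define

$$\ell^\circ=\ln(2\Lambda/c_1)+\tfrac12\le\big(\tfrac12+o(1)\big)\ln N .$$

**Lower bounds on $V$.** Let $|R|=m$ and $x\ne0$. Put $y=\Lambda\bar A(x)$ and $Z_i=(Ax)_i/\bar A(x)$. By (3) and (4),

$$V_R(w)\ge m\big[\ell^\circ-1-\ln y+(1-o(1))y\big]-\sum_{i=1}^n\ln^+Z_i-o(n).$$

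The bracket is at least $\ell^\circ-o(1)$. Since $\ln^+Z_i\le Z_i$, we always have $V(R)\ge m\ell^\circ-O(n)$. If the formula is unsatisfiable, property 4 gives

$$V(R)\ge m\ell^\circ-\xi n-o(n). \tag{5}$$

Losses are nonnegative, so these bounds also hold for $|R|>m$.

**Upper bounds on $V$.** Put weight $1/\Lambda$ on the constant column and take $z=0$. This shows $V([n])\le n\ell^\circ+o(n)$, and therefore

$$G^*\le k\ell^\circ+O(n)\le\big(\tfrac12+o(1)\big)k\ln N. \tag{6}$$

If the formula is satisfiable, take $u$ from property 3, $x=u/(\gamma\Lambda)$, $z=0$ and $R=\{i:(Au)_i=1\}$. Then $\|x\|^2\le d/(\gamma\Lambda)^2=o(1)$, so (3) and (4) give

$$V(R)\le m\ell^\circ-m\ln(1/\gamma)+o(n)=m\ell^\circ-kC_\beta/2+o(n). \tag{7}$$

**Deciding the formula.** Suppose $|S|\le k$ and $G(S)\ge(1-\epsilon)G^*$, where $\epsilon\le(C'+o(1))/\ln N$. If the formula is satisfiable, (6) and (7) give

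$$V([n]\setminus S)\le m\ell^\circ-\tfrac k2(C_\beta-C')+o(n)=m\ell^\circ-4\xi n+o(n).$$

If it is not, (5) applies. We can therefore decide the formula by computing $V([n]\setminus S)$ to within $1$, which is a convex program, and comparing it with $m\ell^\circ-3\xi n$.

The instance has size $2^{O(N^\vartheta)}$, and $\ln\ln n\ge\vartheta\ln N-1$. An algorithm as in part 1 thus achieves the required $\epsilon$ in time $2^{O(N^\vartheta)}$. So does an algorithm as in part 2, run with $\epsilon=C'/\ln N$, because then $e^{C/\epsilon}=N^\vartheta$. Either one contradicts randomized ETH. ∎

## B Proofs of the results in Section 4

Both proofs use the lemmas in Appendix C.

### B.1 Proof of Theorem 2

Let $S\subseteq S'$ and $e\notin S'$. Put $Q=[n]\setminus S$ and $R=[n]\setminus S'$. Lemma 6(b), applied to the removal of $e$ alone, gives

$$F(e\mid S)\ge\ell_e(w^Q)\ge h,\qquad F(e\mid S')\le\ell_e(w^R)+M.$$

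Lemma 6(c) for the pair $R\subseteq Q$ gives $1/r_e\le2+\frac54(n-1)\le2n$. Together with Lemma 6(a), this yields

$$\ell_e(w^R)-\ell_e(w^Q)\le\tfrac12\|w^R\|^2+\ln(2n)+B\|z^R-z^Q\|\le\ln n+M.$$

Hence $F(e\mid S')\le F(e\mid S)+2M+\ln n$. Since $F(e\mid S)\ge h$, the first claim follows.

For the example, let one neighbor post at times $-\frac12,\frac12,\dots,n-\frac12$, and let the user post at times $1,\dots,n=T$. Take both kernels to be $e^{-(t-t')}$, and take $\rho$ to be a large constant. Then $a_i=\Theta(1)$ and $K=\Theta(n)$. The identity in (9) below gives $x^{[n]}=\Theta(1)$ and $x^{\{e\}}\le1/K$. Consequently,

$$F(e\mid\emptyset)\le\ell_e(w^{[n]})+M=O(1),\qquad F(e\mid[n]\setminus\{e\})=V(\{e\})\ge\ln K-\tfrac12 .$$

So every valid $\alpha$ is $O(1/\ln n)$. ∎

### B.2 Proof of Theorem 3

By monotonicity, some optimal set $S^*$ has size $k$. Let $R^*$ be its complement, and let $w^*=(x^*,z^*)=w^{R^*}$. Every set $S$ of size $k$ satisfies

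$$G^*\ge G(S)\ge\sum_{i\in S}\ell_i(w^0)\ge hk.$$

We first show that some $R\subseteq I$ of size $m$ satisfies

$$\min_{w\in\mathcal D}V_R(w)\le V(R^*)+\epsilon G^*-\eta k. \tag{8}$$

**Case 1: at least $k$ events have $\lambda_i<\tau$.** Each such event has $\ell_i(w^0)\ge\ln(1/\tau)-\frac12$. Hence

$$\epsilon G^*\ge kC_\beta/2+\tfrac32\epsilon k\ge m\ln(n/m)+\eta k .$$

Put $\Psi(x)=\frac m2\|x\|^2+K^\top x$ and $u_i=a_i^\top x^*/a_i^\top x^1$. Optimality of $x^1$ and convexity of $\Psi$ give

$$\frac mn\sum_{i=1}^nu_i-m\le\nabla\Psi(x^1)^\top(x^*-x^1)\le\Psi(x^*)-\Psi(x^1).$$

Using $\ln u\le\ln(n/m)+\frac mnu-1$, we obtain

$$V_{R^*}(x^1,z^*)-V(R^*)=\sum_{i\in R^*}\ln u_i+\Psi(x^1)-\Psi(x^*)\le m\ln(n/m).$$

So (8) holds with $R=R^*$.

**Case 2: fewer than $k$ events have $\lambda_i<\tau$.** Put $w=(x,z)=(1-\eta)w^*+\eta w^0\in\mathcal D$. Convexity and Lemma 6(b) give $V_{R^*}(w)\le V(R^*)+\eta Mk$.

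Let $P=R^*\setminus I$. Every event of $P$ has $\lambda_i<\tau$ and lies outside $S^*$. So $|P|<k$, and $S^*$ contains at least $|P|$ events $j$ with $\lambda_j\ge\tau$. Form $R\subseteq I$ from $R^*$ by exchanging each $i\in P$ for a distinct such $j$.

Write $u_i=a_i^\top x/\lambda_i$. For an exchanged pair, $a_i^\top x\le u_i\sigma\tau$ and $a_j^\top x\ge\eta\tau$. Also $\|z\|\le6/5$. Therefore

$$\ell_j(w)-\ell_i(w)\le\ln(u_i\sigma/\eta)+3B=\ln(\eta u_i/8)\le\eta u_i/8 .$$

The summands in Lemma 6(c) are nonnegative, so $\sum_{i\in P}a_i^\top x^*/\lambda_i\le2|P|+5k/4\le4k$. Since $u_i$ is a convex combination of $a_i^\top x^*/\lambda_i$ and $1$, we also have $\sum_{i\in P}u_i\le4k$. The exchanges thus cost at most $\eta k$, and

$$V_R(w)\le V(R^*)+(M+1)\eta k=V(R^*)+\epsilon hk-\eta k .$$

This proves (8).

**Sampling.** In both cases, $\ell_i(w)-\frac12\|w\|^2$ is convex and $L$-Lipschitz on $\mathcal D$ for every $i\in I$. Indeed, $x$ is fixed in Case 1, and $a_i^\top x\ge\eta\sigma\tau$ in Case 2.

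A trial draws all its indices from $R$ with probability at least $(m/n)^s\ge(m/n)e^{-H}$. Conditioned on this event, the indices are independent and uniform on $R$. Lemma 7 then gives

$$\mathbb E\,V_R(\hat w)-\min_{\mathcal D}V_R\le2L^2m/s\le\eta k/2 .$$

By Markov's inequality and (8), $V_R(\hat w)\le V(R^*)+\epsilon G^*$ with conditional probability at least $1/2$. Some trial achieves this with probability at least $1-e^{-2}>2/3$.

In every trial, the recorded value is at most $V_R(\hat w)$ and at least $V([n]\setminus S)$. Hence the returned set has gain at least $(1-\epsilon)G^*$. Finally, $H=O_B(\epsilon^{-7}e^{C_\beta/\epsilon})$, which gives the stated number of programs.

**Finite precision.** The constants above leave room to replace $x^0$ in the algorithm by any $\tilde x$ with $0\le\tilde x\le x^0$ and $a_i^\top\tilde x\ge\frac12a_i^\top x^0$ for all $i$. This lowers $\frac32$ to $\frac32-\ln2$ in Case 1, and raises $\eta u_i/8$ to $\eta u_i/4$ in Case 2.

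By (9), $a_i^\top x^0\ge\max_va_{iv}/(n+K_v)$, and the optimality conditions give a similar bound for $x^1$. It therefore suffices to solve the strongly convex programs to polynomially many bits, rounding $x^0$ down. The remaining errors are additive and exponentially small. Running with $\epsilon/(1+\epsilon)$ absorbs them and changes $H$ by only a constant factor. ∎

## C Auxiliary results

For nonempty $R$, the optimality conditions for $x^R$ are

$$\sum_{i\in R}\frac{a_i}{a_i^\top x^R}\le|R|\,x^R+K\quad\text{coordinatewise},\qquad K^\top x^R=|R|\,(1-\|x^R\|^2). \tag{9}$$

**Lemma 6.** *Let $R\subseteq Q\subseteq[n]$ with $Q\ne\emptyset$. Put $j=|Q\setminus R|$ and $r_i=a_i^\top x^R/a_i^\top x^Q$ for $i\in Q$. Then:*

- *(a) $\|x^R\|\le1$ and $\|z^R\|\le\sqrt{2\ln2}<6/5$;*
- *(b) $0\le V_R(w^Q)-V(R)\le Mj$;*
- *(c) $\sum_{i\in R}(r_i+1/r_i-2)\le5j/4$.*

**Proof.** (a) The bound on $x^R$ follows from (9). The bound on $z^R$ follows by comparison with $z=0$.

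(b) The first inequality holds by definition. For the second, convexity of $V_R$ and optimality of $w^Q$ for $V_Q$ give

$$V_R(w^Q)-V(R)\le\nabla V_R(w^Q)^\top(w^Q-w^R)\le\sum_{i\in Q\setminus R}\nabla\ell_i(w^Q)^\top(w^R-w^Q).$$

Each summand is at most

$$(w^Q)^\top(w^R-w^Q)+1-r_i+B\|z^R-z^Q\|\le\tfrac14\|w^R\|^2+1+3B\le M.$$

(c) We may assume $R\neq\emptyset$. Write $x=x^R$ and $x'=x^Q$. Multiply the inequality in (9) for $Q$ by $x$, and the one for $R$ by $x'$. Adding them and using both identities gives

$$\sum_{i\in R}(r_i+1/r_i)\le2|R|+j-|R|\,\|x-x'\|^2+j\,(x^\top x'-\|x'\|^2).$$

The last parenthesis is at most $\|x\|^2/4\le1/4$. ∎

The final lemma is the standard stability bound of [6, 7]. We include its proof to fix the constant.

**Lemma 7.** *Let $|R|=m$. Suppose that $\psi_i(w)=\ell_i(w)-\frac12\|w\|^2$ is convex and $L$-Lipschitz on a closed convex set $\mathcal D$, for every $i\in R$. Fit $\hat w$ as in Algorithm 1 from $s$ independent uniform indices in $R$. Then $\mathbb E\,V_R(\hat w)\le\min_{\mathcal D}V_R+2L^2m/s$.*

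**Proof.** After division by $m$, the sample objective is $1$-strongly convex. Suppose that replacing one index moves its minimizer from $\hat w$ to $\hat w'$. Adding the two strong convexity inequalities gives $\|\hat w-\hat w'\|^2\le(2L/s)\|\hat w-\hat w'\|$. Hence every $\psi_i$ changes by at most $2L^2/s$.

Exchanging a sample index with an independent copy now shows that $\mathbb E\,V_R(\hat w)$ exceeds the expected sample minimum by at most $2L^2m/s$. The sample objective is unbiased for $V_R$ at each fixed $w$, so its expected minimum is at most $\min_{\mathcal D}V_R$. ∎
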